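\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dt}{\,\mathrm{d}t}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Thresholding for SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorted L-One Penalized Estimation (SLOPE) can be fitted quickly by coordinate
descent over clusters of coefficients. The method rests on a theorem of
Larsson, Klopfenstein, Massias, and Wallin, which expresses the exact update of
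a cluster through a thresholding operator. Their proof computes a directional
derivative in three cases, following the sorting permutation through ties, and
then checks an optimality condition for each of the operator's four branches.
We give a simpler proof. Counting the coefficients above each level shows that
the objective is the integral of an increasing function, and the operator
returns the point where this function changes sign. The argument needs no
derivatives, no comparison of permutations, and no convex analysis. The
directional derivative comes out as a corollary. We also include a direct
proof that the resulting solver converges.
\end{abstract}

\section{INTRODUCTION}

In this paper we simplify the theory of coordinate descent for Sorted L-One
Penalized Estimation (SLOPE, \citealp{bogdan2015,zeng2014}). Given
$X \in \bbR^{n \times p}$, $y \in \bbR^n$, and weights
$\lambda_1 \geq \cdots \geq \lambda_p \geq 0$, SLOPE minimizes
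\begin{equation}
  \label{eq:slope}
  P(\beta) = \frac12 \norm{y - X\beta}^2 + J(\beta),
  \qquad
  J(\beta) = \sum_{j=1}^p \lambda_j |\beta_{(j)}|,
\end{equation}
over $\beta \in \bbR^p$, where $|\beta_{(1)}| \geq \cdots \geq |\beta_{(p)}|$
are the sorted magnitudes of $\beta$.

Sorting couples the coordinates, so ordinary coordinate descent may stall.
\citet{larsson2023} overcame this by moving all coefficients of equal magnitude
together and taking an occasional proximal gradient step. Their main result
(Theorem~2.3 there) solves the one-dimensional problem for such a move in
closed form, through the \emph{SLOPE thresholding operator}. Current SLOPE
software is built on this operator \citep{larsson2025}.

The only proof of the theorem that we know of is the original one. It begins by
describing how the sorting permutation changes as a cluster moves. It then
computes the directional derivative of the penalty separately at generic
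points, at ties, and at zero. Finally, it invokes the optimality condition for
convex functions and verifies it branch by branch.

The tools that we use instead are classical. The penalty $J$ is the Lov\'asz
extension, or Choquet integral, of a function of cardinality, evaluated at
$|\beta|$ \citep[Sec.~4.3]{bach2010a}, and so is an integral over level sets
(\citealp{choquet1954,lovasz1983}; see \citealp[Sec.~2]{bach2010b}). Solving a
proximal problem level by level is familiar from total variation denoising
\citep{chambolle2009}. In one dimension, the closest general result is the
median formula of \citet{li2009} for minimizing a strictly convex function plus
a weighted sum of absolute deviations; to apply it to SLOPE, one would still
have to find the slopes of the penalty. Our proof does not assume any of these
results.

Our contribution is to apply the level-set formula to the cluster update. Ties
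then occur at only finitely many levels and drop out of the integral, and a
single identity gives optimality and uniqueness for all branches at once.

\paragraph{Notation}
Let $c_1 > \cdots > c_m \geq 0$ be the distinct magnitudes in $\beta$, and call
$\cC_i = \{j : |\beta_j| = c_i\}$ its $i$-th cluster. We write $X_{\cC}$ for
the columns of $X$ indexed by $\cC$ and $\ind{\cdot}$ for an indicator. Signs
are taken entrywise, with $\sign(0) = 1$.

\section{THRESHOLDING FOR SLOPE}

We state the thresholding theorem, together with the one lemma that it needs,
in Section~\ref{sec:cd}, and turn to convergence in Section~\ref{sec:hybrid}.
All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Coordinate Descent Update}
\label{sec:cd}

Fix $\beta$ and one of its clusters $\cC_k$. For $z \in \bbR$, let $\beta(z)$
be obtained from $\beta$ by replacing $\beta_j$ with $\sign(\beta_j) z$ for
every $j \in \cC_k$. The update of the cluster minimizes $G(z) = P(\beta(z))$.
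Put
\[
  H(z) = J(\beta(z)), \quad
  \tilde x = X_{\cC_k} \sign(\beta_{\cC_k}), \quad
  r = y - X\beta, \quad
  \omega = \norm{\tilde x}^2, \quad
  \gamma = c_k \omega + \tilde x^T r.
\]
Since $y - X\beta(z) = r + c_k \tilde x - z \tilde x$, we have
\begin{equation}
  \label{eq:G}
  G(z) - G(0) = \frac{\omega}{2} z^2 - \gamma z + H(z) - H(0).
\end{equation}

Let $d_1 > \cdots > d_\ell = 0$ be the elements of
$\{c_i : i \neq k\} \cup \{0\}$. We call these the \emph{knots} and, with
$d_0 = \infty$, call the open intervals $(d_i, d_{i-1})$ the \emph{gaps}. Let
$\varepsilon > 0$ be smaller than the length of every gap; any $\varepsilon_c$
allowed by \citet{larsson2023} qualifies. As in their paper, $S(x)$ is the
total weight received by the entries of $\beta(x)$ that have magnitude $|x|$:
\[
  S(x) = \sum_{j \,:\, |\beta(x)_{(j)}| = |x|} \lambda_j .
\]
The following lemma, proved in Appendix~\ref{sec:proof-integral}, is all that
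we need to know about the penalty.

\begin{lemma}
  \label{lem:integral}
  The function $S$ is constant on each gap and non-decreasing on the union of
  the gaps, and
  \[
    H(z) - H(0) = \int_0^{|z|} S(t) \dt \qquad \text{for all } z \in \bbR.
  \]
\end{lemma}

The marginal cost of raising the cluster through the level $t$ is therefore
$\omega t + S(t)$, which increases, whereas the marginal gain is the constant
$|\gamma|$. The cluster should rise until cost overtakes gain, and the
thresholding operator lists the places where this can happen.

\begin{theorem}[{\citealp[Theorem~2.3]{larsson2023}}]
  \label{thm:threshold}
  Suppose that $\omega > 0$. Then $G$ has a unique minimizer, given by
  \[
    T =
    \begin{cases}
      0
        & \text{if } |\gamma| \leq S(\varepsilon), \\[3pt]
      \sign(\gamma)\, d_i
        & \text{if } \omega d_i + S(d_i - \varepsilon) \leq |\gamma|
          \leq \omega d_i + S(d_i + \varepsilon), \\[3pt]
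      \frac{\sign(\gamma)}{\omega} \big(|\gamma| - S(d_i + \varepsilon)\big)
        & \text{if } \omega d_i + S(d_i + \varepsilon) < |\gamma|
          < \omega d_{i-1} + S(d_{i-1} - \varepsilon), \\[3pt]
      \frac{\sign(\gamma)}{\omega} \big(|\gamma| - S(d_1 + \varepsilon)\big)
        & \text{if } |\gamma| \geq \omega d_1 + S(d_1 + \varepsilon),
    \end{cases}
  \]
  where $1 \leq i < \ell$ in the second line and $1 < i \leq \ell$ in the
  third.
\end{theorem}

See Appendix~\ref{sec:proof-threshold} for the proof.

\begin{remark}
  \label{rem:degenerate}
  If $\omega = 0$, then $\tilde x = 0$ and $\gamma = 0$, so the first line
  gives $T = 0$. This is still a minimizer, because
  $G(z) - G(0) = \int_0^{|z|} S(t) \dt \geq 0$. It is unique exactly when
  $S(\varepsilon) > 0$, and in particular when $\lambda_p > 0$.
\end{remark}

\begin{remark}
  We have made two small corrections to the printed statement. First, its
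  $\norm{x}^2$ is read as $\norm{\tilde x}^2$. Second, zero is always a knot,
  even if no other cluster vanishes, since otherwise the lowest gap is missed.
  For example, take $X = I$, $y = (3,3)^T$, $\lambda = (2,1)^T$,
  $\beta = (3,1)^T$, and $k = 2$. Then $\gamma = 3$, and the minimizer $z = 2$
  is supplied only by the third line with $d_i = 0$. Allowing $d_i = 0$ in the
  second line would change nothing: as $S$ is even, that case is contained in
  the first line.
\end{remark}

The directional derivative $H'(z;\delta)$, on which the original proof depends,
plays no part in ours. It can be read off from Lemma~\ref{lem:integral}
(Appendix~\ref{sec:proof-derivative}).

\begin{corollary}[{\citealp[Theorem~2.2]{larsson2023}}]
  \label{cor:derivative}
  For $\delta \in \{-1, 1\}$,
  \[
    H'(z; \delta) =
    \begin{cases}
      S(\varepsilon) & \text{if } z = 0, \\
      \sign(z)\, \delta\, S(z + \varepsilon\delta)
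        & \text{if } |z| \text{ is a positive knot}, \\
      \sign(z)\, \delta\, S(z) & \text{otherwise}.
    \end{cases}
  \]
\end{corollary}

\subsection{Hybrid Strategy}
\label{sec:hybrid}

The solver of \citet{larsson2023} takes $\lambda_p > 0$,
$L = \norm{X}_2^2 > 0$, an integer $v \geq 1$, and a starting point
$\beta^{(0)}$. When $t$ is a multiple of $v$, it takes the proximal gradient
step
\begin{equation}
  \label{eq:pgd}
  \beta^{(t+1)}
  = \prox_{J/L}\Big(\beta^{(t)} - \frac1L X^T\big(X\beta^{(t)} - y\big)\Big),
\end{equation}
where $\prox_{J/L}(a)$ is the minimizer over $b$ of
$J(b) + \frac L2 \norm{b - a}^2$. For all other $t$, it obtains
$\beta^{(t+1)}$ from $\beta^{(t)}$ by a finite sweep of cluster updates
$\beta \leftarrow \beta(T)$.

\begin{lemma}[{\citealp[Lemma~2.6]{larsson2023}}]
  \label{lem:convergence}
  If $\beta^*$ minimizes $P$, then $P(\beta^{(t)}) \to P(\beta^*)$ as
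  $t \to \infty$.
\end{lemma}

The original proof appeals to the convergence theorem of \citet{zangwill1969}
and to two lemmas of \citet{beck2009}. In
Appendix~\ref{sec:proof-convergence} we avoid both by comparing the
step~\eqref{eq:pgd} with a short move towards $\beta^*$. This device is taken
from \citet{nesterov2013}; we only observe that intervening descent steps do
not disturb it.

\section{DISCUSSION}

We have shown that the SLOPE thresholding operator is the generalized inverse
of the increasing function $t \mapsto \omega t + S(t)$, extended to negative
arguments by symmetry. The simplification comes from integrating over levels
rather than differentiating along the update. A derivative has to be computed
at the very points where clusters collide, while an integral ignores those
points. The four branches appear only after optimality has been established,
as a description of the point already found.

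We have not changed the algorithm, and have therefore not revisited the
benchmarks of \citet{larsson2023}. Nor have we treated their supplementary
result on partial smoothness, which none of the results above requires.

The proof of Lemma~\ref{lem:integral} works for any non-empty set of
coordinates in place of $\cC_k$, with the knots taken from the remaining
coordinates. It may thus be useful in designing updates that split a cluster.

\begin{thebibliography}{99}

\bibitem[Bach(2010a)]{bach2010a}
Bach, F. (2010a).
Structured sparsity-inducing norms through submodular functions.
arXiv:1008.4220.

\bibitem[Bach(2010b)]{bach2010b}
Bach, F. (2010b).
Convex analysis and optimization with submodular functions: a tutorial.
arXiv:1010.4207.

\bibitem[Beck and Teboulle(2009)]{beck2009}
Beck, A. and M. Teboulle (2009).
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
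\emph{SIAM Journal on Imaging Sciences} 2(1), 183--202.

\bibitem[Bogdan et~al.(2015)]{bogdan2015}
Bogdan, M., E. van den Berg, C. Sabatti, W. Su, and E. Cand\`es (2015).
SLOPE---adaptive variable selection via convex optimization.
\emph{The Annals of Applied Statistics} 9(3), 1103--1140.

\bibitem[Chambolle and Darbon(2009)]{chambolle2009}
Chambolle, A. and J. Darbon (2009).
On total variation minimization and surface evolution using parametric maximum
flows.
\emph{International Journal of Computer Vision} 84(3), 288--307.

\bibitem[Choquet(1954)]{choquet1954}
Choquet, G. (1954).
Theory of capacities.
\emph{Annales de l'Institut Fourier} 5, 131--295.

\bibitem[Larsson et~al.(2025)]{larsson2025}
Larsson, J., M. Bogdan, K. Grzesiak, M. Massias, and J. Wallin (2025).
Efficient solvers for SLOPE in R, Python, Julia, and C++.
arXiv:2511.02430.

\bibitem[Larsson et~al.(2023)]{larsson2023}
Larsson, J., Q. Klopfenstein, M. Massias, and J. Wallin (2023).
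Coordinate descent for SLOPE.
In \emph{AISTATS}. Numbering follows arXiv:2210.14780.

\bibitem[Li and Osher(2009)]{li2009}
Li, Y. and S. Osher (2009).
A new median formula with applications to PDE based denoising.
\emph{Communications in Mathematical Sciences} 7(3), 741--753.

\bibitem[Lov\'asz(1983)]{lovasz1983}
Lov\'asz, L. (1983).
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, Springer, 235--257.

\bibitem[Nesterov(2013)]{nesterov2013}
Nesterov, Yu. (2013).
Gradient methods for minimizing composite functions.
\emph{Mathematical Programming} 140, 125--161.

\bibitem[Zangwill(1969)]{zangwill1969}
Zangwill, W. I. (1969).
\emph{Nonlinear Programming: A Unified Approach}. Prentice-Hall.

\bibitem[Zeng and Figueiredo(2014)]{zeng2014}
Zeng, X. and M. Figueiredo (2014).
The ordered weighted $\ell_1$ norm: atomic formulation, projections, and
algorithms.
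arXiv:1409.4271.

\end{thebibliography}

\appendix

\begin{center}
  \Large\bfseries Supplement to \emph{A Short Proof of Thresholding for SLOPE}
\end{center}

\section{PROOFS}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:integral}}
\label{sec:proof-integral}

Let $q = |\cC_k|$ and $N(t) = \#\{j \notin \cC_k : |\beta_j| > t\}$. If $t$
lies in a gap, then $\beta(t)$ has $N(t)$ magnitudes above $t$ and $q$ equal to
$t$, so
\[
  S(t) = \lambda_{N(t)+1} + \cdots + \lambda_{N(t)+q}.
\]
The claims about $S$ follow, since $N$ is constant on each gap and both $N$ and
$\lambda$ are non-increasing. Next, $\beta(z)$ has exactly
$N(t) + q\,\ind{t < |z|}$ magnitudes above $t$, and these take the first ranks.
Hence
\[
  H(z)
  = \int_0^\infty \sum_{j=1}^p \lambda_j \ind{t < |\beta(z)_{(j)}|} \dt
  = \int_0^\infty \sum_{j=1}^{N(t)} \lambda_j \dt + \int_0^{|z|} S(t) \dt,
\]
and the first term on the right does not depend on $z$. \qed

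\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{sec:proof-threshold}

On the union of the gaps, the function $\varphi(t) = \omega t + S(t)$ is
positive, strictly increasing, and unbounded. So there is a unique $u \geq 0$
such that $\varphi < |\gamma|$ to the left of $u$ and $\varphi > |\gamma|$ to
the right of $u$. Put $z^* = \sign(\gamma) u$. By \eqref{eq:G} and
Lemma~\ref{lem:integral},
$G(z) - G(0) = \int_0^{|z|} \varphi(t) \dt - \gamma z$, and therefore
\begin{equation}
  \label{eq:key}
  G(z) - G(z^*)
  = \int_u^{|z|} \big(\varphi(t) - |\gamma|\big) \dt
  + \big(|\gamma z| - \gamma z\big).
\end{equation}
Both terms are non-negative, whichever side of $u$ the point $|z|$ lies on.
They both vanish only if $|z| = u$ and $\gamma z \geq 0$, which forces
$z = z^*$ (note that $u = 0$ if $\gamma = 0$). Thus $z^*$ is the unique
minimizer.

It remains to read off $u$. On the gap $(d_i, d_{i-1})$ we have
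$\varphi(t) = \omega t + S(d_i + \varepsilon)$, and at a positive knot $d_i$
the one-sided limits of $\varphi$ are $\omega d_i + S(d_i \pm \varepsilon)$.
The four conditions defining $T$ therefore list all possible positions of
$|\gamma|$: at or below the initial value $\varphi(0+)$, within the jump at
$d_i$, in the range of $\varphi$ on a bounded gap, or at or above
$\varphi(d_1+)$. In the first two positions $u$ is $0$ and $d_i$,
respectively. In the last two it solves
$\omega u + S(d_i + \varepsilon) = |\gamma|$, with $i = 1$ in the last. So
$z^* = T$. \qed

\subsection{Proof of Corollary~\ref{cor:derivative}}
\label{sec:proof-derivative}

Since $S$ is even, Lemma~\ref{lem:integral} says that
$H(z) - H(0) = \int_0^z g(t) \dt$ for the step function $g(t) = \sign(t) S(t)$,
which jumps only at the points $\pm d_i$. So $H'(z; \delta)$ is $\delta$ times
the value of $g$ just beyond $z$ in the direction $\delta$. That value is
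$g(z + \varepsilon\delta)$ if $|z|$ is a knot and $g(z)$ otherwise, which is
the stated formula. \qed

\subsection{Proof of Lemma~\ref{lem:convergence}}
\label{sec:proof-convergence}

Expanding the squares shows that the step~\eqref{eq:pgd} minimizes
\[
  Q(b) = P(b) + \frac L2 \norm{b - \beta^{(t)}}^2
  - \frac12 \norm{X(b - \beta^{(t)})}^2,
\]
and $Q \geq P$ by the choice of $L$. So whenever $t$ is a multiple of $v$,
\begin{equation}
  \label{eq:comparison}
  P(\beta^{(t+1)}) \leq Q(b) \leq P(b) + \frac L2 \norm{b - \beta^{(t)}}^2
  \qquad \text{for all } b \in \bbR^p.
\end{equation}
Taking $b = \beta^{(t)}$ shows that these steps do not increase $P$. Neither do
the cluster updates, by Theorem~\ref{thm:threshold} and
Remark~\ref{rem:degenerate}, because $\beta = \beta(c_k)$. Hence
$\Delta_t = P(\beta^{(t)}) - P(\beta^*)$ decreases to a limit $\Delta \geq 0$.
Moreover, $\lambda_1 \norm{\beta^{(t)}}_\infty \leq P(\beta^{(0)})$, so
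$D = \sup_t \norm{\beta^{(t)} - \beta^*}$ is finite.

The penalty $J$ is a norm \citep{bogdan2015}, so $P$ is convex. For
$\theta \in (0, 1]$, the choice $b = (1 - \theta)\beta^{(t)} + \theta\beta^*$
in \eqref{eq:comparison} thus gives
\[
  \Delta_{t+1} \leq (1 - \theta)\Delta_t + \frac{L D^2}{2}\theta^2 .
\]
Letting $t \to \infty$ along the multiples of $v$ yields
$\Delta \leq L D^2 \theta / 2$. As $\theta$ is arbitrary, $\Delta = 0$. \qed

\end{document}
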